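# The Constant Factor in the Enumeration of Voronoi Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A globally optimal $k$-means clustering of $n$ points in $\mathbb R^d$ can be found by enumerating their Voronoi partitions. Tîrnăucă, Gómez-Pérez, Balcázar and Montaña reduced the factor, depending on $k$ and $d$, that multiplies the power of $n$ in this enumeration. We study how small that factor can be. For $d\ge2$, $k\ge2$ and $n\ge2dk$, we prove that the maximum number of ordered Voronoi partitions is
$$\Big(\frac n{dk}\Big)^{D}k^{\lceil d/2\rceil k},\qquad D=\min\{dk,\ (k-1)(d+1)-1\},$$
up to a factor $(1+\min\{d,\log k\})^{O(dk)}$. In fixed dimension this error is only $2^{O(k)}$. The earlier upper bounds known to us have $k^{(d+1)k}$ or more in place of $k^{\lceil d/2\rceil k}$. We also show that the sign vectors enumerated by the general algorithm of Tîrnăucă et al. carry a factor $k^{(2d+2)k}$ on every point set in general position. Our lower bounds are unconditional. They apply to exhaustive enumeration, not to every algorithm for $k$-means.

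*Keywords:* clustering, Voronoi partitions, cell arrangement, Upper Bound Theorem

## 1. Introduction

Let $S$ be a set of $n$ points in $\mathbb R^d$. The $k$-means problem asks for centroids $q_1,\dots,q_k$ that minimize
$$\sum_{p\in S}\min_j\|p-q_j\|^2 .$$
Sending each point to a closest centroid gives a *Voronoi partition* of $S$. Some Voronoi partition is an optimal clustering, so the problem can be solved by listing all of them. Inaba, Katoh and Imai [2] showed that there are $O(n^{dk})$ of them for fixed $k$ and $d$.

Tîrnăucă, Gómez-Pérez, Balcázar and Montaña [1] pointed out that the factor hidden in such bounds is a serious obstacle in its own right. They replaced the quadratic comparisons between centroids by linear ones, in
$$m=k+(k-1)d$$
variables, and obtained an algorithm that could be implemented. Their Theorem 2 bounds the number of Voronoi partitions by $\sum_{i\le m}3^i\binom li$, where $l=nk(k-1)/2$. This is $2^{O(dk)}(nk/d)^m$.

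How far can the factor be reduced? An enumeration cannot be shorter than its output, so the question is how the number of Voronoi partitions depends on $n$, $k$ and $d$ together. Throughout the paper we write
$$D=\min\{dk,\ m-2\},\qquad r=\lceil d/2\rceil,\qquad \lambda=1+\min\{d,\log k\}.$$
Theorems 1 and 2 show that, for $d\ge2$, $k\ge2$ and $n\ge2dk$, the maximum number $V(n,k,d)$ of ordered Voronoi partitions satisfies
$$2^{-O(dk)}\ \le\ \frac{V(n,k,d)}{(n/dk)^{D}\,k^{rk}}\ \le\ \lambda^{O(dk)}. \tag{1}$$
The two sides agree up to a single exponential whenever one of $d$ and $k$ is fixed. They also determine the power of $k$ uniformly in $d$, since $\lambda=k^{o(1)}$ as $k$ grows.

The exponent $D$ counts the effective parameters. The main content of (1) is the term $k^{rk}$. Each cluster has $d$ real parameters, but they can encode its position in only about $d/2$ independent permutations of the clusters. The reason is the Upper Bound Theorem for polytopes, and it applies to any $k$ competing cost functions that depend affinely on separate parameters.

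We discuss earlier work at the end of Section 2. Section 3 proves the upper bound, Section 4 gives the lower bounds, and Section 5 treats some particular cases.

## 2. Preliminaries and Related Work

Logarithms are binary, and $[k]=\{1,\dots,k\}$. The constants in $O(\cdot)$ are absolute unless the dimension is declared fixed.

**Definition 1.** Cost vectors $f_1,\dots,f_k\in\mathbb R^S$ *induce* the labeling $\ell:S\to[k]$ that gives each $p$ the smallest $j$ minimizing $f_j(p)$. We call $(f_1,\dots,f_k)$ a *witness* of $\ell$. We identify $\ell$ with the ordered partition $(S_1,\dots,S_k)$, where $S_j=\ell^{-1}(j)$ may be empty.

- A *Voronoi partition* is induced by costs of the form $f_j(p)=\|q_j\|^2-2p\cdot q_j$.
- A *linear partition* is induced by arbitrary affine functions $f_j$ on $\mathbb R^d$.

Their maximum numbers over all sets of $n$ points in $\mathbb R^d$ are $V(n,k,d)$ and $V'(n,k,d)$, respectively.

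This is the notion of Voronoi partition in [1], including its rule for ties. Clearly $V\le V'$. The linear polynomials in equation (7) of [1] are the differences $f_i(p)-f_j(p)$ of arbitrary affine functions, for $p\in S$ and $i<j$. We call the list of their signs a *linear sign vector*. Algorithm 1 of [1] is designed to visit every linear sign vector, and hence every linear partition.

**Example 1.** Let $d=2r$, and split $\mathbb R^d$ into $r$ orthogonal planes. Let $S$ consist of $k$ distinct unit vectors $c_{i,1},\dots,c_{i,k}$ in the $i$-th plane, for each $i$. Given permutations $\sigma_1,\dots,\sigma_r$ of $[k]$, put $q_j=\sum_i c_{i,\sigma_i(j)}$. All these centroids have the same norm, so the unique centroid closest to $c_{i,a}$ is the one with $\sigma_i(j)=a$. Thus $rk$ points can have $(k!)^r$ Voronoi partitions.

We use three classical results.

**Fact 1** (Upper Bound Theorem [3], weak form). *An $E$-dimensional polytope with at most $N$ facets has at most $2\binom N{\lfloor E/2\rfloor}$ vertices.*

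**Fact 2** (Milnor [4]). *The common zero set of polynomials of degree at most two on $\mathbb R^E$ has at most $3^E$ connected components.*

**Fact 3** (Helly). *If finitely many convex sets in $\mathbb R^E$ have empty intersection, then so do some $E+1$ or fewer of them.*

To compare bounds, write them as $(n/dk)^\alpha k^{\gamma k}$ and ignore factors $2^{O(dk)}$. The argument of [2] counts the sign vectors of $l$ quadratic polynomials. With the estimates of Warren [5] or Basu, Pollack and Roy [6], it gives $\alpha=dk$ and $\gamma=2d$; see Anthony [7] for a recent treatment. The bound of [1] has $\alpha=m$ and $\gamma=2d+2$. Borgwardt, Brieden and Gritzmann [8] also count power diagrams through sign vectors.

One does better by viewing linear partitions as the vertices of a Minkowski sum of $n$ simplices. The bound of Montúfar, Ren and Zhang [9, Theorem 3.6] then gives $\alpha=m-2$ and $\gamma=d+1$. It is sharp for general Minkowski sums, so a further improvement must use more of the structure of the problem. Together, [2] and [9] already give $V=O(n^D)$ for fixed $k$ and $d$.

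As for lower bounds, Alon and Onn [10] and Aviran and Onn [11] study related families of partitions for fixed $k$ and $d$. Csikós, Mustafa and Kupavskii [12] showed that intersections of $k$ halfspaces have VC-dimension $\Omega(dk\log k)$ for $d\ge4$. With the reflection construction of Gunn and Kuncheva [13], this yields $k^{\Omega(dk)}$ Voronoi partitions of $\Theta(dk\log k)$ points. In the plane, the bound $2^{O(n)}$ on the number of unordered partitions follows from the theorem of Ajtai, Chvátal, Newborn and Szemerédi on crossing-free graphs [14]. Corollary 2 gives its counterpart for Voronoi partitions in every fixed dimension.

The recent exact algorithms of Bai et al. [15, 16] use separators and avoid listing all Voronoi partitions. Our lower bounds do not apply to them.

## 3. Bounding the Number of Partitions

The proof is inductive and needs a more general setting.

**Definition 2.** An *$s$-system* on a finite set $S$ is a list of affine subspaces $F_1,\dots,F_k\subseteq\mathbb R^S$, each of dimension at most $s$. Its labelings are those induced by choices $f_j\in F_j$. Let $M(n,k)$ be the maximum number of labelings of an $s$-system with $|S|\le n$, and put
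$$u(k)=M(2sk,k).$$
By convention, $M(n,0)=u(0)=1$.

Linear partitions are the labelings of a system with $s=d+1$, and then $\lfloor s/2\rfloor=r$. We assume $s\ge2$ throughout.

### 3.1. Reducing the Number of Points

We first separate the dependence on $n$ from the constant factor. As in [6] and [1, Proposition 1], each labeling is charged to a component of the solution set of a few equations. The additional observation is that the possible sets of equations can themselves be counted as labelings.

**Lemma 1.** *Consider an $s$-system on $n$ points and maps $f_j:\mathbb R^E\to F_j$ whose coordinates are polynomials of degree at most two, where $1\le E\le sk$. As $z$ ranges over $\mathbb R^E$, the tuples $(f_1(z),\dots,f_k(z))$ induce at most*
$$45^E\binom{n+E}{E}u(k)$$
*labelings.*

*Proof.* Fix a value of $z$ for each labeling. Let $K$ be the field generated by the coefficients of the polynomials. Choose numbers $0<\varepsilon_{p,1}<\dots<\varepsilon_{p,k}$ for $p\in S$, all together algebraically independent over $K$. Let $T_p(z)$ be the set of indices $j$ that minimize the perturbed cost $f_j(z)(p)+\varepsilon_{p,j}$. We take the perturbations so small that $T_p(z)=\{\ell(p)\}$ at the value of $z$ fixed for $\ell$.

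For every $z\in\mathbb R^E$,
$$\sum_{p}\big(|T_p(z)|-1\big)\le E. \tag{2}$$
Indeed, consider the differences $\varepsilon_{p,j}-\varepsilon_{p,i}$ with $i=\min T_p(z)$ and $j\in T_p(z)\setminus\{i\}$. They are algebraically independent over $K$. They also belong to $K(z_1,\dots,z_E)$, whose transcendence degree over $K$ is at most $E$.

Given $\ell$, choose $z$ to maximize $\sum_p|T_p(z)|$ subject to $\ell(p)\in T_p(z)$ for all $p$. Write $T_p=T_p(z)$ and $t_p=|T_p|$. Let $Z$ be the algebraic set on which, for each $p$, the perturbed costs indexed by $T_p$ coincide. The set of $z'\in Z$ with $T_p(z')=T_p$ for all $p$ is open in $Z$. It is also closed: a limit point has $T_p(z')\supseteq T_p$, and maximality forces equality. Hence all the sets $T_p(z')$ are constant on the component of $Z$ that contains $z$.

It follows that $\ell$ is determined by:

1. the numbers $t_p$, with at most $\binom{n+E}E$ choices by (2);
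2. the family of the sets $T_p$ with $t_p\ge2$, which determines $Z$;
3. a component of $Z$, with at most $3^E$ choices by Fact 2;
4. one element of each $T_p$, with $\prod_p t_p\le2^E$ choices by (2).

It remains to count the families in item 2 for given numbers $t_p$. Fix a value of $z$ for each family. Make $t_p$ copies of each point with $t_p\ge2$, for a total of at most $2E\le2sk$ copies. Give each copy an independent random linear order on $[k]$. Let its $j$-th cost be the perturbed cost of $p$, plus $\delta$ times the position of $j$ in that order. These costs range over an $s$-system on the copies.

For small $\delta>0$, at the value of $z$ fixed for a family, each copy of $p$ is labeled by the first element of $T_p$ in its order. With probability $\prod_p t_p!/t_p^{t_p}\ge e^{-2E}$, the copies of every $p$ receive all the labels in $T_p$. In that event the family can be read from the labeling. For some choice of the orders, this happens for a fraction at least $e^{-2E}$ of the families. So there are at most $e^{2E}u(k)$ families, and $6e^2<45$. □

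Taking $E=sb$ for a system of $b\le k$ subspaces, we obtain
$$M(2sk,b)\le 45^{sk}\,2^{3sk}\,u(b)=360^{sk}u(b). \tag{3}$$

### 3.2. Sampling the Clusters

The next lemma is the sampling argument of Clarkson and Shor [17]. We include the proof because we need its dependence on the dimension.

**Lemma 2.** *Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^E$, with $N\ge E\ge1$, and let $t\ge0$. The number of sets of the form $\{i: h_i(z)<0\}$ that have at most $t$ elements is at most*
$$55^E\,(1+t/E)^E\,(N/E)^{\lfloor E/2\rfloor}.$$

*Proof.* Fix a point $z$ for each set, and enclose these points in the interior of a simplex. Add a small positive constant to each $h_i$, and then perturb the functions slightly. This preserves the sets, and puts the hyperplanes $h_i=0$ and the facets of the simplex in general position.

Each set now has its own cell inside the simplex. Choose a vertex of that cell. At most $t$ functions are negative there, and each vertex is chosen at most $2^E$ times.

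Keep each inequality $h_i\ge0$ independently with probability $\rho=E/(E+t)$, and intersect the kept halfspaces with the simplex. A chosen vertex is a vertex of this polytope with probability at least $\rho^E(1-\rho)^t\ge(\rho/e)^E$. The polytope has at most $N+E+1\le3N$ facets, so by Fact 1 it has at most $2\cdot5^E(N/E)^{\lfloor E/2\rfloor}$ vertices. Taking expectations proves the bound, since $20e<55$. □

For the rest of this subsection and the next, fix an $s$-system on $n=2sk$ points that has $u(k)$ labelings. Fix a witness for each labeling. Translate $F_j$, together with the $j$-th vector of every witness, by a small constant $j\delta>0$. The labelings are preserved. Moreover, there is now an $\eta>0$ such that, in every witness, the $k$ costs of each point differ pairwise by at least $\eta$.

Consider a labeling $\ell$ with witness $(f_j)$. For $A\subseteq[k]$, let $\ell_A$ be the labeling induced by the $f_j$ with $j\in A$. Put
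$$w(p)=\min_{j\in A}f_j(p),\qquad L_j=\{p: f_j(p)<w(p)\}.$$
Note that $S_j\subseteq L_j$ for $j\notin A$.

**Fact 4.** *For each labeling and each $1\le a\le k$, there is a set $A$ of size $a$ with $\sum_j|L_j|\le nk/(a+1)$.*

*Proof.* The case $a=k$ is trivial. Otherwise, choose $A$ at random and then $j\notin A$ at random. For each $p$, the index $j$ is the cheapest in $A\cup\{j\}$ with probability $1/(a+1)$. The expected sum is therefore $n(k-a)/(a+1)$. □

These observations already reduce the power of $k$ to half the number of parameters.

**Proposition 1.** *For $k\ge2$, we have $u(k)\le(1+\log k)^{O(sk)}\,k^{sk/2}$.*

*Proof.* Take $a=\lfloor k/\log k\rfloor$. By Fact 4, each labeling has a set $A$ of size $a$ with $\sum_j|L_j|\le n\log k$. There are at most $2^k$ choices of $A$. By (3) and the trivial bound $u(a)\le a^{2sa}\le4^{sk}$, there are $2^{O(sk)}$ choices of $\ell_A$.

Once these are fixed, the $nk$ expressions $f_j(p)-f_{\ell_A(p)}(p)$ are affine functions of $sk$ parameters. The negative ones specify the sets $L_j$. By Lemma 2, these sets can be chosen in at most
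$$55^{sk}(1+2\log k)^{sk}(2k)^{sk/2}$$
ways.

Finally, $\ell(p)$ is either $\ell_A(p)$ or an index $j$ with $p\in L_j$. On average a point has at most $1+\log k$ such options. By the inequality of arithmetic and geometric means, at most $(1+\log k)^n$ labelings remain. □

### 3.3. Removing the Logarithm

We now want to apply Lemma 2 to each cluster separately, which requires a known threshold vector $w$. Describing $w$ would be too expensive. We replace it by a vector that is determined by at most half of the clusters, and count those clusters recursively. The use of Helly's theorem to select a small determining subfamily is standard in generalized linear programming [18].

**Proposition 2.** *There is an absolute constant $c$ such that $u(k)\le s^{csk}\,k^{\lfloor s/2\rfloor k}$ for all $k\ge1$.*

*Proof.* We use induction on $k$. If $k<2s+2$, then $u(k)\le k^{2sk}\le s^{6sk}$. Otherwise, let $a=\lfloor k/(2s+2)\rfloor\ge1$. By Fact 4, fix for each labeling a set $A$ of size $a$ with $\sum_j|L_j|\le3sn$.

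*Step 1: random test sets.* Choose $R_1,\dots,R_k\subseteq S$ by including each point in each set independently with probability $1/s$. A labeling *survives* if $L_j\cap R_j=\emptyset$ for every $j$. This has probability at least
$$(1-1/s)^{3sn}\ge64^{-n}. \tag{4}$$
We will bound the expected number of survivors.

*Step 2: a canonical threshold.* Consider a survivor. Let $W$ be the affine space of all vectors $p\mapsto h_{\ell_A(p)}(p)$, where $h_i\in F_i$ for $i\in A$. It depends only on $A$ and $\ell_A$, and its dimension is at most $sa$. For $j\notin A$, define
$$K_j=\{v\in W:\ \text{some } h\in F_j \text{ has } h\le v-\eta \text{ on } S_j \text{ and } h\ge v \text{ on } R_j\}.$$
This set is a projection of a polyhedron, so it is closed and convex. It contains $w$, as the choice $h=f_j$ shows. Let $w^*$ be the point of least Euclidean norm in $\bigcap_{j\notin A}K_j$.

The sets $K_j$ and the convex set $\{v\in W:\|v\|<\|w^*\|\}$ have no common point. By Fact 3, some $sa+1$ or fewer of them have no common point. The last set must be among these, since the others all contain $w$. Hence there is $B\subseteq[k]\setminus A$, with $|B|\le sa$, such that $w^*$ is also the unique point of least norm in $W\cap\bigcap_{j\in B}K_j$. Let $G=[k]\setminus(A\cup B)$, and note that $|A|+|B|\le k/2$.

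*Step 3: headers.* The *header* of the survivor is the tuple
$$\big(A,\ B,\ \ell_A,\ (S_j)_{j\in A\cup B}\big).$$
Consider all tuples of this form that arise from any labeling, its set $A$, and any set $B\subseteq[k]\setminus A$ of size at most $sa$. This collection does not depend on the random sets.

There are at most $3^k$ pairs $(A,B)$. Given the pair, the tuple is determined by $\ell_A$, by $\ell_B$, and by recording for each point which of $A,B,G$ contains its label. By (3), the number of possibilities for a given pair is at most
$$3^nM(n,a)M(n,|B|)\le2^{O(sk)}u(a)\,u(|B|). \tag{5}$$

*Step 4: survivors with a given header.* Fix one of these tuples, and condition on the sets $R_j$ with $j\in B$. This determines $W\cap\bigcap_{j\in B}K_j$. If that set is empty, no survivor has this header. Otherwise $w^*$ is determined, while the sets $R_j$ with $j\in G$ are still independent and have their original distribution.

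For $j\in G$, call $X\subseteq S$ *admissible for $j$* if, for some $h\in F_j$, the set $\{p:h(p)<w^*(p)\}$ contains $X$ and avoids $R_j$. Put
$$\Sigma_j=\sum_{X\text{ admissible for }j}(2s)^{-|X|}.$$
In a survivor with this header, $S_j$ is admissible for $j$, because $w^*\in K_j$. Also $\sum_{j\in G}|S_j|\le n$. So the number of such survivors is at most $(2s)^n\prod_{j\in G}\Sigma_j$.

A set of size $t$ avoids $R_j$ with probability $(1-1/s)^t$, and its subsets have total weight $(1+1/(2s))^t$. Lemma 2, with $N=n$ and $E=s$, therefore gives
$$\mathbb E\,\Sigma_j\le55^s(2k)^{\lfloor s/2\rfloor}\sum_{t\ge0}(1+t/s)^se^{-t/(2s)}\le s^{O(s)}k^{\lfloor s/2\rfloor}. \tag{6}$$
The last step uses $1+t/s\le4s\,e^{t/(4s^2)}$. Under our conditioning the variables $\Sigma_j$ are independent, so their expectations multiply.

*Step 5: the recurrence.* Combining (4), (5) and (6), we find an absolute constant $c_0$ with
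$$u(k)\le s^{c_0sk}\max_{0\le b\le sa}u(a)\,u(b)\,k^{\lfloor s/2\rfloor(k-a-b)}.$$
Since $a+b\le k/2$, the induction hypothesis bounds this by $s^{(c_0+c/2)sk}k^{\lfloor s/2\rfloor k}$. The choice $c=\max\{6,2c_0\}$ completes the induction. □

### 3.4. The Upper Bound

**Theorem 1.** *For $d\ge2$, $k\ge2$ and $n\ge2dk$,*
$$V(n,k,d)\le\lambda^{O(dk)}\Big(\frac n{dk}\Big)^{D}k^{rk},\qquad V'(n,k,d)\le\lambda^{O(dk)}\Big(\frac n{dk}\Big)^{m-2}k^{rk}.$$

*Proof.* Take $s=d+1$. Then $u(k)\le\lambda^{O(dk)}k^{rk}$. For $d\le\log k$ this is Proposition 2. For $d>\log k$ it follows from Proposition 1, because $k^{k/2}\le2^{dk}$.

For Voronoi partitions, apply Lemma 1 with the $E=dk$ coordinates of the centroids as parameters.

For linear partitions, subtract $f_k$ from all the functions, which leaves $m-1$ coefficients. Unless they all vanish, a positive scaling makes one of them equal to $\pm1$. Apply Lemma 1 to each of the resulting $2(m-1)$ families, with $E=m-2$.

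In both cases $dk/2\le E\le2dk\le n$, so $\binom{n+E}E\le(4en/dk)^E$. Since $V\le V'$, the smaller of the two exponents applies to $V$. □

## 4. Constructing Many Partitions

Call a Voronoi partition *proper* if all its clusters are nonempty and it has a witness in which every point has a unique closest centroid. Our constructions give proper partitions.

### 4.1. One Permutation for Every Two Dimensions

We extend Example 1 so that the same point set also detects $D$ independent motions of the centroids. As in [13], one central cell will have a facet for each of the other centroids.

**Proposition 3.** *For $d\ge2$, $k\ge2$ and every integer $t\ge1$, some set of $(t+1)D$ points in $\mathbb R^d$ has at least $((k-1)!)^{\lfloor d/2\rfloor}\,t^D$ proper Voronoi partitions.*

*Proof.* Let $\beta=\lfloor d/2\rfloor$ and $\mu=\min\{k-2,d\}$, so that $D=d(k-1)+\mu$. Split $\mathbb R^d$ into orthogonal subspaces $U_1,\dots,U_\beta$, each of dimension two or three. In $U_i$ choose distinct unit vectors $c_{i,1},\dots,c_{i,k-1}$. For a tuple $\sigma=(\sigma_1,\dots,\sigma_\beta)$ of permutations of $[k-1]$, put
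$$q_j=\sum_i c_{i,\sigma_i(j)}\quad(j<k),\qquad q_k=0 .$$
At a point $p\in U_i$, the costs are $f_j(p)=\beta-2p\cdot c_{i,\sigma_i(j)}$ for $j<k$, and $f_k(p)=0$.

We require two properties of the unit vectors:

- (a) For $a\le k-2$, the product $(c_{1,a}+c_{1,a+1})\cdot c_{1,a'}$ is largest exactly when $a'\in\{a,a+1\}$, and it then exceeds $1$.
- (b) For every $\sigma$, any $\mu+1$ of $q_1,\dots,q_{k-1}$ are affinely independent.

Property (a) holds for vectors placed in order on a short arc of a great circle, and it persists under small perturbations on the sphere. Property (b) holds for almost every choice, because $\mu\le d$ and the product of the unit spheres is a connected analytic manifold that lies in no hyperplane.

*Contacts.* We choose $D$ points, independent of $\sigma$, each of which has exactly two closest centroids for every $\sigma$.

- For each $(i,a)$, take a basis of $U_i$ consisting of points close to $\beta c_{i,a}/2$ that satisfy $2p\cdot c_{i,a}=\beta$. Their closest centroids are $q_k$ and the $q_j$ with $\sigma_i(j)=a$. These are the $d(k-1)$ *inner contacts*.
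- For $1\le a\le\mu$, take the point $\beta(c_{1,a}+c_{1,a+1})$. By (a), its closest centroids are the two with $\sigma_1(j)\in\{a,a+1\}$, and their common cost is negative. These are the $\mu$ *outer contacts*.

*The ties are independent.* Fix $\sigma$. Each contact gives an equation $\|p-q_j\|^2=\|p-q_{j'}\|^2$ in the $dk$ coordinates of the centroids. We claim that the Jacobian of these equations has rank $D$. Let $(v_1,\dots,v_k)$ lie in its kernel, and put $\tau_j=2q_j\cdot v_j/\beta$ for $j<k$.

The $d$ inner contacts of $q_j$ form a basis of $\mathbb R^d$. Each satisfies $p\cdot q_j=\beta/2$, and differentiating its equation gives $p\cdot(v_j-v_k)=q_j\cdot v_j$. Therefore
$$v_j=v_k+\tau_jq_j .$$
Taking the product with $q_j$ yields $\tau_j=-2q_j\cdot v_k/\beta$. So $v_k$ determines the whole vector.

At an arbitrary point $p$, the derivative of $\|p-q_j\|^2-\|p-q_k\|^2$ in this direction is $\tau_j(\beta-2p\cdot q_j)=\tau_jf_j(p)$. An outer contact between $q_j$ and $q_{j'}$ thus forces $\tau_j=\tau_{j'}$, that is, $(q_j-q_{j'})\cdot v_k=0$. By (b), these are $\mu$ independent conditions on $v_k$. The kernel has dimension at most $d-\mu=dk-D$, which proves the claim.

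*The data.* Choose a vector $\omega$ that is not orthogonal to the difference of two centroids, for any $\sigma$. Replace each contact $p$ by the $t+1$ points $p,\ p+\delta\omega,\ \dots,\ p+t\delta\omega$.

Choose $\sigma$ and a number $x_p\in[t]$ for each contact. By the implicit function theorem, for small $\delta$ we can move the centroids so that the tie at each $p$ moves to $p+(x_p-\frac12)\delta\omega$. The displacement tends to zero with $\delta$. Hence the first $x_p$ points that replace $p$ go to one of its two centroids, and the remaining ones go to the other.

One value of $\delta$ works for all the finitely many choices. Each resulting partition is proper, and it determines both $\sigma$ and the numbers $x_p$. □

### 4.2. One More Permutation in Odd Dimension

When $d$ is odd, Theorem 1 leaves room for one more permutation than Proposition 3 provides. We obtain it by surrounding the origin with $r$ auxiliary centroids.

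**Proposition 4.** *Let $d=2r-1\ge3$ and $k=k'+r(d+2)$, with $k'\ge1$. For every integer $t\ge1$, some set of at most $2dkt$ points in $\mathbb R^d$ has at least $(k'!)^r\,t^{dk}$ proper Voronoi partitions.*

*Proof.* Write $\mathbb R^d$ as an orthogonal sum $X\oplus Y$, where $X$ has an orthonormal basis $e_1,\dots,e_r$ and $\dim Y=r-1$. Let $c_1,\dots,c_r\in Y$ be unit vectors forming a regular simplex centered at the origin. Place auxiliary centroids at $2c_1,\dots,2c_r$. For small $\delta>0$, the data will lie on the $r$ parabolas
$$p_i(x)=\delta x\,e_i+\Big(1+\frac{\delta^2(x^2-1)}{4r}\Big)c_i .$$

*Capturing $r$ intervals with one centroid.* Take intervals $(z_i-\rho_i,z_i+\rho_i)$, for $i\in[r]$, such that $\sum_i\rho_i^2=r$. There is a vector $y\in Y$ with
$$2r\,c_i\cdot y=\|z\|^2/r-z_i^2+\rho_i^2-1\qquad(i\in[r]),$$
because the right-hand sides add up to zero. For $q=\frac\delta r\sum_iz_ie_i+\delta^2y$, direct expansion gives
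$$\|p_i(x)-q\|^2-\|p_i(x)-2c_i\|^2=\frac{\delta^2}r\big((x-z_i)^2-\rho_i^2\big)+O(\delta^4). \tag{7}$$
Here the error term depends on $x$ and on the intervals. Suppose that $x$ is not an endpoint of the $i$-th interval. Then, for small $\delta$, the point $p_i(x)$ prefers $q$ to $2c_i$ exactly when $x$ lies in that interval. It also prefers $2c_i$ to the other auxiliary centroids, since $p_i(x)\to c_i$.

*The data.* On each parabola place $k'$ *slots*. Slot $a$ consists of $2t$ equally spaced values of $x$, from $4ra$ to $4ra+1$. Assign the slots of each parabola bijectively to $k'$ main centroids, which can be done in $(k'!)^r$ ways. Each main centroid now selects values from its own slots.

- On each parabola $i<r$, it selects a run of consecutive values that contains the two middle ones. There are $t^2$ choices. The run is cut out by an interval of radius $\rho_i<1$.
- On parabola $r$, it selects the last $1,2,\dots,$ or $t$ values. The radius is now forced, and lies between $1$ and $\sqrt r$. Start the interval just before the first selected value. It then extends beyond the slot, and misses the next slot because $1+2\sqrt r<4r$.

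This gives $t^{2r-1}=t^d$ choices for each main centroid. Fix $\delta$ small enough for all the finitely many choices. By (7), each main centroid receives exactly its selected points, without ties. We obtain $(k'!)^rt^{dk'}$ different tuples of main clusters.

*Using the remaining centroids.* Proposition 3, with $d+2$ clusters, gives $(t+1)d(d+2)$ points with at least $t^{d(d+2)}$ proper partitions. Replace each auxiliary centroid by a very small similar copy of this configuration, including the centroids of all its witnesses.

If the copies are small enough, the main clusters do not change, and the points of each copy are served by its own centroids. Any tie between two centroids of a copy at a point of a parabola can be removed by a slight perturbation. The $r$ copies can be partitioned independently, so the count is multiplied by $t^{rd(d+2)}$.

The total number of points is $2trk'+r(t+1)d(d+2)\le2dkt$. □

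**Theorem 2.** *For $d\ge2$, $k\ge2$ and $n\ge2dk$, some set of $n$ points in $\mathbb R^d$ has at least*
$$2^{-O(dk)}\Big(\frac n{dk}\Big)^Dk^{rk}$$
*proper Voronoi partitions.*

*Proof.* Take $t=\lfloor n/(2dk)\rfloor\ge n/(4dk)$. Both constructions use at most $n$ points, and adding generic points does not decrease the count.

Proposition 3 gives the claimed bound with $\lfloor d/2\rfloor$ in place of $r$. This suffices when $d$ is even. It also suffices when $k<4^d$, since then $k^k\le4^{dk}$.

Otherwise $d$ is odd and $k\ge4^d$. Then $D=dk$, and $r(d+2)\le4d^2\le\log^2k<k$. Proposition 4 applies, and $k'!\ge k!/k^{\log^2k}\ge2^{-O(k)}k^k$. □

Theorems 1 and 2 together prove (1).

### 4.3. Counting Sign Vectors

The gap between (1) and the bound of [1] cannot be closed by a better analysis of their Algorithm 1. Linear sign vectors are much more numerous than partitions.

**Proposition 5.** *Let $d\ge2$ and $k\ge2$. Let $S$ be a set of $n\ge d+1$ points in $\mathbb R^d$, any $d+1$ of which are affinely independent. Then $S$ has at least $2^{-O(dk)}(nk/d)^{m-2}$ linear sign vectors.*

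*Proof.* We count only sign vectors without zeros. For two functions there are $2\sum_{i\le d}\binom{n-1}i\ge\binom nd$ of them, by Cover's formula [19].

Now fix a sign vector of $j\ge2$ functions. It is realized on an open set, so we may take $f_1,\dots,f_j$ generic. Its extensions to one more function $h$ correspond to the regions cut out by the hyperplanes $h(p)=f_i(p)$ in the $(d+1)$-dimensional space of affine functions.

Choose $d+1$ points and a nonconstant assignment $p\mapsto i(p)\in[j]$. The corresponding hyperplanes meet in a single vertex. No further hyperplane passes through it:

- For one of the chosen points, this holds because the values $f_i(p)$ are distinct.
- For a new point, the affine dependence of the $d+2$ points would give an equation $\sum_p\alpha_pf_{i(p)}(p)=0$ with all $\alpha_p\ne0$. Each function appears in it at no more than $d+1$ points, so the equation is nontrivial. It fails for generic functions.

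There are therefore at least $\binom n{d+1}(j^{d+1}-j)$ distinct vertices. In a generic direction, each is the lowest point of a different region. Multiplying over $j$, the number of sign vectors is at least
$$\binom nd\prod_{j=2}^{k-1}\binom n{d+1}\frac{j^{d+1}}2\ \ge\ 2^{-k}\Big(\frac n{d+1}\Big)^{m-2}\Big(\frac ke\Big)^{m-1}.\qquad □$$

## 5. Particular Cases and Comparison

### 5.1. Unordered Clusterings in Fixed Dimension

The $k$-means objective ignores the order of the clusters. A *Voronoi clustering* is a proper Voronoi partition with its order forgotten. Each one comes from exactly $k!$ proper partitions, so Theorems 1 and 2 give the following.

**Corollary 1.** *Fix $d\ge2$. For $k\ge d+2$ and $n\ge2dk$, the maximum number of Voronoi clusterings of $n$ points in $\mathbb R^d$ into $k$ clusters is*
$$\Big(\Theta\big(n^d/k^{\lfloor d/2\rfloor+1}\big)\Big)^k .$$

This is $(\Theta(n/k))^{2k}$ in the plane and $(\Theta(n^3/k^2))^k$ in three dimensions. In particular, the factor in front of $n^{dk}$ tends to zero faster than exponentially in $k$.

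We can also count over all numbers of clusters at once.

**Corollary 2.** *Fix $d\ge2$. Up to a factor $2^{O(n)}$, the maximum total number of Voronoi clusterings of $n$ points in $\mathbb R^d$ is $n^{(1-1/\lceil d/2\rceil)n}$.*

*Proof.* For $n/r\le k\le n$, there are at most $k^n/k!\le e^nn^{n-n/r}$ clusterings. For $k<n/r$, Lemma 1 and Proposition 2 give at most $2^{O(n)}k^{rk}/k!\le2^{O(n)}n^{n-n/r}$. Summing over $k$ proves the upper bound.

For the lower bound, let $k'=\lfloor n/r\rfloor$. If $d$ is even, use Example 1 with $k'$ clusters. If $d$ is odd, use the parabolas of Proposition 4 with $t=1$, and keep only the main centroids and the last point of each slot. In both cases, $rk'\le n$ points have at least $(k'!)^{r-1}$ clusterings. □

### 5.2. Enumerating without Sign Vectors

The smaller constant can be used by an algorithm, because linear partitions admit an output-sensitive enumeration; see Fukuda, Onn and Rosta [20]. A simple version labels the points one at a time in depth-first order. It abandons a branch when the linear system
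$$f_j(p)-f_{\ell(p)}(p)\ge1\qquad(p\text{ already labeled},\ j\ne\ell(p))$$
has no solution in affine functions. The system is solvable exactly when the partial labeling is a linear partition, as one sees by breaking ties with small constants and then scaling. Every such partial labeling extends to all of $S$. The search therefore solves at most $nk\,V'(n,k,d)$ systems, and Theorem 1 bounds this number.

Table 1 collects the bounds.

| Quantity | Source | Type | $\alpha$ | $\gamma$ |
|---|---|---|---|---|
| Voronoi partitions | [2] with [5, 6] | upper | $dk$ | $2d$ |
| Linear sign vectors | [1] | upper | $m$ | $2d+2$ |
| Linear sign vectors | Proposition 5 | lower | $m-2$ | $2d+2$ |
| Linear partitions | [9] | upper | $m-2$ | $d+1$ |
| Linear partitions | Theorem 1 | upper | $m-2$ | $\lceil d/2\rceil$ |
| Voronoi partitions | Theorems 1 and 2 | both | $D$ | $\lceil d/2\rceil$ |

*Table 1: Worst-case counts in the form $(n/dk)^\alpha k^{\gamma k}$, for $d,k\ge2$ and $n\ge2dk$. Factors $2^{O(dk)}$ are omitted, as is the factor $\lambda^{O(dk)}$ in Theorem 1.*

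## 6. Conclusion

Proposition 5 shows that the power of $k$ in the general algorithm of [1] is unavoidable as long as all linear sign vectors are visited. Enumerating the partitions themselves lowers it from $k^{(2d+2)k}$ to $k^{\lceil d/2\rceil k}$, within the error terms of Table 1. By Theorem 2, no enumeration of all ordered Voronoi partitions can lower it further, and ignoring the order saves at most a factor $k!$.

One gap remains. When $d$ and $k$ both grow, our upper and lower bounds differ by $(1+\min\{d,\log k\})^{O(dk)}$. We do not know whether this can be replaced by $2^{O(dk)}$.

## References

[1] C. Tîrnăucă, D. Gómez-Pérez, J. L. Balcázar, J. L. Montaña, Global optimality in k-means clustering, Information Sciences 439–440 (2018) 79–94.

[2] M. Inaba, N. Katoh, H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in: Symposium on Computational Geometry, 1994, pp. 332–339.

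[3] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[4] J. Milnor, On the Betti numbers of real varieties, Proc. Amer. Math. Soc. 15 (1964) 275–280.

[5] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

[6] S. Basu, R. Pollack, M.-F. Roy, A new algorithm to find a point in every cell defined by a family of polynomials, in: Quantifier Elimination and Cylindrical Algebraic Decomposition, Springer, 1998, pp. 341–350.

[7] M. Anthony, Counting and covering in nearest-neighbour representations of Boolean functions, arXiv:2609.23094 (2026).

[8] S. Borgwardt, A. Brieden, P. Gritzmann, A balanced k-means algorithm for weighted point sets, arXiv:1308.4004 (2013).

[9] G. Montúfar, Y. Ren, L. Zhang, Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums, arXiv:2104.08135 (2022 version).

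[10] N. Alon, S. Onn, Separable partitions, Discrete Applied Mathematics 91 (1999) 39–51.

[11] S. Aviran, S. Onn, Momentopes, the complexity of vector partitioning, and Davenport–Schinzel sequences, Discrete Comput. Geom. 27 (2002) 409–417.

[12] M. Csikós, N. H. Mustafa, A. Kupavskii, Tight lower bounds on the VC-dimension of geometric set systems, Journal of Machine Learning Research 20 (2019).

[13] I. A. D. Gunn, L. I. Kuncheva, Bounds for the VC dimension of 1NN prototype sets, arXiv preprint (2019).

[14] M. Ajtai, V. Chvátal, M. M. Newborn, E. Szemerédi, Crossing-free subgraphs, Annals of Discrete Mathematics 12 (1982) 9–12.

[15] T. Bai, F. V. Fomin, X. Xu, Exact Euclidean k-means: faster in the plane, hard beyond it, arXiv:2612.26377 (2026).

[16] T. Bai, J. W. Bjerde, F. V. Fomin, Y. H. More, X. Xu, The blessing of low dimensionality for (k,z)-clustering, arXiv:2612.27002 (2026).

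[17] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989) 387–421.

[18] N. Amenta, Helly-type theorems and generalized linear programming, Discrete Comput. Geom. 12 (1994) 241–261.

[19] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electronic Computers EC-14 (1965) 326–334.

[20] K. Fukuda, S. Onn, V. Rosta, An adaptive algorithm for vector partitioning, Journal of Global Optimization 25 (2003) 305–319.
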